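\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[shortlabels]{enumitem}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\usepackage[a4paper,total={6in,9in}]{geometry}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}[definition]{Algorithm}
\newtheorem{assumption}[definition]{Assumption}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bz}{\mathbf{z}}
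\newcommand{\bs}{\mathbf{s}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\pred}{\textnormal{pred}}
\newcommand{\ared}{\textnormal{ared}}
\DeclareMathOperator*{\minimize}{minimize}

\begin{document}

\title{\bfseries\scshape Convergence of Regularized Quasi-Newton Methods Beyond Powell's Growth Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\textbf{Abstract.}
Kanzow and Steck proved that their regularized quasi-Newton method converges globally if the Hessian approximations are bounded. Later results for related methods allow essentially linear growth, as in Powell's trust-region theory. We show that the unmodified method converges whenever $\sum_k(a_kb_k)^{-1/2}=\infty$, where $b_k$ bounds the size of the $k$th matrix, while $a_k$ bounds only its deviation from positive semidefiniteness and its curvature along the last accepted step. Positive definite matrices which satisfy the secant equation may therefore grow quadratically. The condition and the associated complexity bound are sharp for every pair of nondecreasing bounds. A refinement of the argument gives global convergence on nonconvex functions for the whole convex Broyden class, including DFP, with full memory, cautious updating, and no assumption on the growth of the matrices. For every Broyden parameter beyond DFP, the method can fail on a strongly convex quadratic.
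\par}

\section{Introduction}

Let $f:\R^n\to\R$ be bounded from below and differentiable with a locally Lipschitz continuous gradient. We study the solution of
\begin{equation*}
 \minimize_{\bx\in\R^n}\ f(\bx)
\end{equation*}
by \emph{regularized quasi-Newton methods}. These obtain a trial step $\bd_k$ at the iterate $\bx_k$ from
\begin{equation}\label{eq:step}
 (\bB_k+\mu_k\bI)\bd_k=-\nabla f(\bx_k),
\end{equation}
where $\bB_k$ approximates the Hessian and $\mu_k>0$ is adapted according to the outcome of earlier trials; see \cite{UY,KS}. Kanzow and Steck \cite[Thms.~3.4 and~3.5]{KS} analyzed such a method for twice continuously differentiable $f$ and an arbitrary \emph{bounded} sequence $\{\bB_k\}$. They showed that $\liminf_k\|\nabla f(\bx_k)\|=0$, and that the full limit is zero if $\nabla f$ is uniformly continuous on a set containing the iterates.

Boundedness is not guaranteed by the classical full memory updates. In the trust-region setting, Powell \cite{Powell84} and Toint \cite{Toint} showed that it can be relaxed to
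\begin{equation}\label{eq:powell}
 \sum_{k=0}^\infty\frac1{1+\max_{i\le k}\|\bB_i\|}=\infty,
\end{equation}
which we call \emph{Powell's condition}. Diouane, Habiboullah, and Orban \cite{R2N} obtained convergence of a regularized method under growth of this kind, even for merely continuous gradients and with an additional nonsmooth term. For Lipschitz gradients and matrices growing like the $\beta$th power of the number of successful iterations, they proved tight complexity bounds of order $\varepsilon^{-2/(1-\beta)}$ if $\beta<1$, and exponential in $\varepsilon^{-2}$ if $\beta=1$. Trust-region counterparts are given in \cite{LO,DHO}. More recent regularized methods either build on this theory \cite{RMO} or assume bounded matrices for their stationarity results \cite{DDK}.

These growth conditions measure a matrix by its norm alone. A quasi-Newton matrix, however, has moderate curvature in the direction of the previous step, no matter how large its norm is. We show that the method of \cite{KS}, without any change, benefits from this. Our results are as follows.
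\begin{itemize}
\item Let $b_k$ bound the size of $\bB_k$, and let $a_k\le b_k$ bound its deviation from positive semidefiniteness and its curvature along the last accepted step (see Assumption~\ref{asm}). Then the conclusions of \cite{KS} hold, and every accumulation point is stationary, provided that
\begin{equation}\label{eq:new}
 \sum_{k=0}^\infty\frac1{\sqrt{a_kb_k}}=\infty.
\end{equation}
The choice $a_k=b_k$ is always possible and gives \eqref{eq:powell}. For positive definite secant matrices, the denominator in \eqref{eq:powell} may be replaced by its square root.
\item If $\nabla f$ is Lipschitz continuous, $a_k=O(k^\alpha)$, $b_k=O(k^\beta)$, and $\alpha+\beta<2$, then the complexity is $O(\varepsilon^{-4/(2-\alpha-\beta)})$. For linearly growing positive definite secant matrices, this gives $O(\varepsilon^{-4})$ where the norm alone gives an exponential bound.
\item With cautious updating, every full memory method of the convex Broyden class converges globally on nonconvex functions. This includes the Davidon--Fletcher--Powell (DFP) formula and requires no growth assumption.
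\item Condition \eqref{eq:new}, the complexity bound, the square root for secant matrices, and the upper end of the range of Broyden parameters are all sharp.
\end{itemize}

The third result addresses the full memory setting, which was proposed as a research topic in \cite{KS}. The position of DFP under line searches is quite different. It converges on uniformly convex functions with exact searches \cite{Powell71}, but it is excluded from the theorem of Byrd, Nocedal, and Yuan \cite{BNY} on the convex Broyden class with Wolfe searches. Results under additional hypotheses on the generated sequences can be found in \cite{PuYu,Yuan}, and Liu et al.\ \cite{Liu} recently showed that DFP with strong Wolfe steps can fail on a strongly convex function. We are not aware of an earlier global convergence theorem for the full memory DFP update in a regularization or trust-region method that neither assumes nor enforces a bound on the matrices.

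Section~\ref{sec:method} recalls the algorithm and isolates the only way in which it can fail. Section~\ref{sec:conv} proves the main theorem and the complexity bound. Secant updates are treated in Section~\ref{sec:qn}, and Section~\ref{sec:sharp} contains the examples which establish sharpness. Some remaining questions are listed in Section~\ref{sec:final}.

\subsubsection*{Notation}

We use the Euclidean norm and the induced matrix norm, and $\bP\succeq0$ means that $\bP$ is symmetric and positive semidefinite. We abbreviate $\bg_k:=\nabla f(\bx_k)$, $\bs_k:=\bx_{k+1}-\bx_k$, and $\by_k:=\bg_{k+1}-\bg_k$. Convergence along an index set $\mathcal K$ is written $\to_{\mathcal K}$. The letter $C$ denotes positive constants which are independent of the iteration index and may change from line to line.

\section{The Regularized Quasi-Newton Method}\label{sec:method}

\subsection{Basic Algorithm}

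For a solution $\bd_k$ of \eqref{eq:step}, the predicted and actual reductions are
\begin{equation*}
 \pred_k:=-\bg_k^\T\bd_k-\tfrac12\bd_k^\T\bB_k\bd_k=\tfrac{\mu_k}2\|\bd_k\|^2-\tfrac12\bg_k^\T\bd_k,
 \qquad \ared_k:=f(\bx_k)-f(\bx_k+\bd_k).
\end{equation*}
The following is Algorithm~2.1 of \cite{KS}, where our parameter $p$ is called $p_{\min}$.

\begin{algorithm}[Regularized quasi-Newton method]\label{alg}
Fix $\bx_0\in\R^n$, $\mu_0>0$, $p\in(0,1)$, $0<c_1<c_2<1$, and $0<\sigma_1<1<\sigma_2$. For $k=0,1,\dots$, do the following.
\begin{enumerate}[leftmargin=*,label=\textbf{Step~\arabic*.}]
\item Stop if $\bg_k=0$.
\item Select $\bB_k\in\R^{n\times n}$ and look for a solution $\bd_k$ of \eqref{eq:step}. If there is none, or if $\pred_k\le p\|\bg_k\|\|\bd_k\|$, put $(\bx_{k+1},\mu_{k+1}):=(\bx_k,\sigma_2\mu_k)$ and skip Step~3.
\item With $\varrho_k:=\ared_k/\pred_k$, put
\begin{equation*}
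 (\bx_{k+1},\mu_{k+1}):=\begin{cases}
 (\bx_k,\ \sigma_2\mu_k)&\text{if }\varrho_k\le c_1,\\
 (\bx_k+\bd_k,\ \mu_k)&\text{if }c_1<\varrho_k\le c_2,\\
 (\bx_k+\bd_k,\ \sigma_1\mu_k)&\text{if }\varrho_k>c_2.
 \end{cases}
\end{equation*}
\end{enumerate}
\end{algorithm}

An iteration is \emph{successful} if it ends in one of the last two cases, and \emph{highly successful} if it ends in the last one. Let $\cS$ be the set of successful iterations, and let $j(k)$ be the largest element of $\cS$ below $k$, with $j(k):=-1$ if there is none. If $j=j(k)\ge0$, then
\begin{equation}\label{eq:prev}
 \bx_k=\bx_j+\bd_j\qquad\text{and}\qquad\mu_k\ge\sigma_1\mu_j.
\end{equation}
We assume that $\bg_k\ne0$ for all $k$. Our non-asymptotic estimates also apply to a terminating run, up to its last iteration.

\subsection{Normalized Quantities}

Put $\be_k:=-\bg_k/\|\bg_k\|$ and, whenever $\bd_k$ exists,
\begin{gather*}
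 \bv_k:=\frac{\bd_k}{\|\bd_k\|},\qquad \ell_k:=\frac{\|\bd_k\|}{\|\bg_k\|},\qquad r_k:=\mu_k\ell_k,\qquad \bu_k:=r_k\bv_k,\\
 \gamma_k:=\be_k^\T\bv_k,\qquad q_k:=\bv_k^\T\bB_k\bv_k,\qquad \tau_k:=\frac{\pred_k}{\|\bg_k\|\|\bd_k\|}.
\end{gather*}
We also set $\bv_{-1}:=0$. The test in Step~2 is passed if and only if $\tau_k>p$. Equation \eqref{eq:step} becomes $(\bI+\bB_k/\mu_k)\bu_k=\be_k$, and therefore
\begin{equation}\label{eq:id}
 \gamma_k=r_k\Big(1+\frac{q_k}{\mu_k}\Big),\qquad
 \tau_k=\frac{r_k+\gamma_k}2,\qquad
 \tau_k^2=\be_k^\T\bu_k+\frac{(\gamma_k-r_k)^2}4.
\end{equation}

We call $L\ge1$ a \emph{Lipschitz constant of the run} if, for all $k$,
\begin{equation*}
 \|\by_k\|\le L\|\bs_k\|\qquad\text{and}\qquad
 \|\nabla f(\bx_k+\bd)-\bg_k\|\le L\|\bd\|\quad\text{whenever }L\|\bd\|\le\|\bg_k\|.
\end{equation*}
Any global Lipschitz constant $L\ge1$ of $\nabla f$ qualifies. Such a constant also exists if $\{\bx_k\}$ is bounded: take $L\ge\max\{1,\sup_k\|\bg_k\|\}$ to be a Lipschitz constant of $\nabla f$ on a ball containing the closed unit balls around all iterates. If $L\ell_k\le1$ and $\tau_k>p$, then
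\begin{equation}\label{eq:lip}
 \varrho_k\ge\frac{\gamma_k-L\ell_k/2}{\tau_k}\qquad\text{and}\qquad\|\be_{k+1}-\be_k\|\le2L\ell_k.
\end{equation}
The first inequality is the usual descent lemma. The second follows from the general bound $\|\be_{k+1}-\be_k\|\le2\|\by_k\|/\|\bg_k\|$.

\subsection{Stalling}

We say that a run of the algorithm \emph{stalls} if $\sum_k\|\bs_k\|<\infty$ and the limit of $\{\bx_k\}$ is not stationary. A stalled run has a Lipschitz constant and satisfies
\begin{equation}\label{eq:stall}
 \inf_k\|\bg_k\|>0,\qquad\sum_{k\in\cS}\ell_k<\infty,\qquad\sum_k\|\be_{k+1}-\be_k\|<\infty.
\end{equation}
The next lemma extracts the part of the argument in \cite{KS} that does not involve the matrices. The technique is standard in trust-region theory \cite{CGT}.

\begin{lemma}[Reduction to stalling]\label{lem:stall}
If a run of Algorithm~\ref{alg} does not stall, then
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
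\item $\liminf_{k\to\infty}\|\bg_k\|=0$;
\item every accumulation point of $\{\bx_k\}$ is stationary;
\item $\bg_k\to0$, provided that $\nabla f$ is uniformly continuous on a set containing $\{\bx_k\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\sum_k\|\bs_k\|<\infty$, the iterates converge to a stationary point and all claims hold. Suppose that the series diverges. The acceptance rules give
\begin{equation}\label{eq:descent}
 f(\bx_k)-f(\bx_{k+1})\ge c_1p\|\bg_k\|\|\bs_k\|\quad\text{for all }k.
\end{equation}
Thus $\sum_k\|\bg_k\|\|\bs_k\|<\infty$, which proves (a). Now let $\|\bg_k\|\ge2\delta>0$ on an infinite set $\mathcal K$, and let $l(k)$ be the first index after $k\in\mathcal K$ with $\|\bg_{l(k)}\|<\delta$. By \eqref{eq:descent},
\begin{equation*}
 c_1p\delta\|\bx_{l(k)}-\bx_k\|\le f(\bx_k)-f(\bx_{l(k)})\to_{\mathcal K}0,
\end{equation*}
while $\|\bg_{l(k)}-\bg_k\|\ge\delta$. This is impossible if $\{\bx_k\}_{k\in\mathcal K}$ converges, and also under the uniform continuity in (c). Hence (b) and (c) hold.
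\end{proof}

\section{General Convergence Analysis}\label{sec:conv}

We describe the matrices by two sequences of bounds. Neither symmetry nor definiteness of $\bB_k$ is required.

\begin{assumption}[Splitting]\label{asm}
There are nondecreasing sequences with $1\le a_k\le b_k$ and decompositions $\bB_k=\bP_k+\bE_k$ such that, for all $k$,
\begin{equation*}
 \bP_k\succeq0,\qquad\|\bP_k\|\le b_k,\qquad\bv_{j(k)}^\T\bP_k\bv_{j(k)}\le a_k,\qquad\|\bE_k\|\le a_k.
\end{equation*}
\end{assumption}

Every sequence of matrices satisfies this with $\bP_k=0$ and $a_k=b_k=1+\max_{i\le k}\|\bB_i\|$. The decomposition is used only in the analysis. We write
\begin{equation*}
 m_k:=\sqrt{a_kb_k},\qquad\Lambda_N:=\sum_{k<N}\frac1{m_k},\qquad w_k:=\frac1{\mu_k+a_k},\qquad\chi_k:=\be_k^\T\bv_{j(k)}.
\end{equation*}

The usual argument shows that a trial step is accepted once $\mu_k$ dominates $b_k$, since the step is then almost a gradient step. We instead compare it with the last accepted step, which has already passed the test in Step~2. Roughly speaking, the quantity $\tau$ loses $O(a_k/\mu_k)$ in this comparison, while the regularization adds a gain of order $\mu_k/b_k$. The gain prevails as soon as $\mu_k$ dominates $m_k$. The next two lemmas make this precise.

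\begin{lemma}[Inherited step quality]\label{lem:inherit}
Let Assumption~\ref{asm} hold, and let $\mu_k\ge2a_k$. Then $\bd_k$ exists, $r_k\le2$, $\tau_k>0$, $\gamma_k\ge\tau_k-a_k/\mu_k$, and
\begin{equation}\label{eq:inherit}
 \tau_k^2\ge1-(1-t)(1-\chi_k^2)-\frac{4a_k}{\mu_k},\qquad\text{where }t:=\frac{\mu_k}{\mu_k+2b_k}.
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$ and write $j=j(k)$. Since $\bz^\T\bB\bz\ge-a\|\bz\|^2$ for all $\bz$, the matrix $\bB+\mu\bI$ is nonsingular, and \eqref{eq:id} gives $1\ge\gamma\ge r(1-a/\mu)\ge r/2$. Hence $r\le2$, $\tau>0$, and $\tau-\gamma=(r-\gamma)/2\le a/\mu$.

Let $\bH:=(\bI+\bP/\mu)^{-1}$, so that $\|\bH\|\le1$ and $\bu=\bH\be-\bH\bE\bu/\mu$. By \eqref{eq:id},
\begin{equation*}
 \tau^2\ge\be^\T\bu\ge\be^\T\bH\be-2a/\mu.
\end{equation*}
For every $\bz\in\R^n$ we have
\begin{equation*}
 \be^\T\bH\be\ge2\be^\T\bz-\bz^\T\bH^{-1}\bz=1-\|\be-\bz\|^2-\bz^\T\bP\bz/\mu.
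\end{equation*}
Choose $\bz:=\chi\bv_j+t(\be-\chi\bv_j)$. Since $\|\be-\chi\bv_j\|^2=1-\chi^2$ and $\bP\succeq0$,
\begin{equation*}
 \|\be-\bz\|^2=(1-t)^2(1-\chi^2),\qquad\bz^\T\bP\bz\le2a+2bt^2(1-\chi^2).
\end{equation*}
Now \eqref{eq:inherit} follows from $(1-t)^2+2bt^2/\mu=1-t$.
\end{proof}

\begin{lemma}[Acceptance]\label{lem:accept}
Let Assumption~\ref{asm} hold, let $L$ be a Lipschitz constant of the run, and put
\begin{equation*}
 K:=\frac{50L}{\sigma_1p(1-p^2)(1-c_2)}.
\end{equation*}
Then iteration $k$ is highly successful in each of the following cases:
\begin{enumerate}[label=\textnormal{(\roman*)},nosep]
\item $\mu_k\ge Kb_k$;
\item $j:=j(k)\ge0$, $\mu_j\ge Ka_k$, and $\mu_j\mu_k\ge Ka_kb_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
In both cases $\mu_k\ge\sigma_1Ka_k\ge2La_k$, see \eqref{eq:prev}. Thus Lemma~\ref{lem:inherit} applies, and $L\ell_k\le2L/\mu_k\le1$. We first show that $\tau_k>p$. In case (i), \eqref{eq:inherit} gives $\tau_k^2\ge1-6/K>p^2$.

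In case (ii), we also have $\mu_j\ge2La_j$. Applying Lemma~\ref{lem:inherit} and \eqref{eq:lip} to iteration $j$, and using $\be_k=\be_{j+1}$ and $\tau_j>p$, we get
\begin{equation*}
 \chi_k\ge\gamma_j-2L\ell_j\ge p-\frac{a_j+4L}{\mu_j}\ge p-\frac{5La_k}{\mu_j}.
\end{equation*}
Hence $\chi_k^2\ge p^2+2p(\chi_k-p)\ge p^2-10La_k/\mu_j$. Together with \eqref{eq:inherit} and \eqref{eq:prev}, this yields
\begin{equation*}
 \tau_k^2-p^2\ge t(1-p^2)-\frac{14L}{\sigma_1}\,\frac{a_k}{\mu_j}.
\end{equation*}
The right-hand side is positive because
\begin{equation*}
 \frac{a_k}{t\mu_j}=\frac{a_k}{\mu_j}+\frac{2a_kb_k}{\mu_j\mu_k}\le\frac3K.
\end{equation*}
So $\tau_k>p$ in both cases. Finally, \eqref{eq:lip} and Lemma~\ref{lem:inherit} give
\begin{equation*}
 \varrho_k\ge1-\frac{a_k+L}{p\mu_k}\ge1-\frac{2L}{p\sigma_1K}>c_2.\qedhere
\end{equation*}
\end{proof}

We also need a lower bound for the length of accepted steps which does not involve $b_k$. Such a bound holds for at least one of any two consecutive accepted steps.

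\begin{lemma}[Consecutive successful steps]\label{lem:pair}
Under the hypotheses of Lemma~\ref{lem:accept}, let $k\in\cS$ and $j:=j(k)\ge0$. Then
\begin{equation*}
 w_k\le\frac{2L}{\sigma_1p}\,\ell_j+\frac9{p^2}\,\ell_k.
\end{equation*}
\end{lemma}
\begin{proof}
If $(\mu_j+2L)\ell_j\ge p$, the claim follows from $\mu_j+2L\le(2L/\sigma_1)(\mu_k+a_k)$. Otherwise $L\ell_j\le1$, and \eqref{eq:id} and \eqref{eq:lip} show that
\begin{equation*}
 \chi_k\ge\gamma_j-2L\ell_j=2\tau_j-(\mu_j+2L)\ell_j>p.
\end{equation*}
Put $\bz:=\bd_k/\|\bg_k\|$ and $\zeta:=\ell_k/w_k$. From $(\bP_k+\bE_k+\mu_k\bI)\bz=\be_k$ we obtain $\bz^\T\bP_k\bz\le\ell_k+a_k\ell_k^2$. Multiplying the same equation by $\bv_j^\T$ and using the Cauchy--Schwarz inequality for $\bP_k$ gives
\begin{equation*}
 p<\chi_k\le\sqrt{a_k(\ell_k+a_k\ell_k^2)}+(a_k+\mu_k)\ell_k\le\sqrt\zeta+2\zeta.
\end{equation*}
This implies $\zeta\ge p^2/9$.
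\end{proof}

The following estimate is the core of the analysis. Its proof has to allow for excursions of $\mu_k$ far above $m_k$, since Lemma~\ref{lem:accept}(ii) controls only the product of two regularization parameters. We charge each excursion to the successful step which precedes it.

\begin{lemma}[Length estimate]\label{lem:length}
Under the hypotheses of Lemma~\ref{lem:accept}, there is a constant $C$, depending only on $L,\mu_0,p,c_2,\sigma_1,\sigma_2$, such that
\begin{equation*}
 \Lambda_N\le C\Big(1+\sum_{k\in\cS,\,k<N}\ell_k\Big)\quad\text{for all }N\ge1.
\end{equation*}
\end{lemma}
\begin{proof}
We first bound the sum of the $w_k$. Consider
\begin{equation*}
 \Psi_k:=\int_{\mu_k}^\infty\frac{dt}{t(t+a_k)}\in(0,1/\mu_k].
\end{equation*}
Since $a_{k+1}\ge a_k$, the update of $\mu_k$ gives
\begin{equation*}
 \Psi_{k+1}-\Psi_k\le-\frac{\ln\sigma_2}{\sigma_2}\,w_k\quad(k\notin\cS),\qquad
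 \Psi_{k+1}-\Psi_k\le\frac{\ln(1/\sigma_1)}{\sigma_1}\,w_k\quad(k\in\cS).
\end{equation*}
We sum these inequalities and apply Lemma~\ref{lem:pair}, using $w_k\le1$ for the first successful iteration. The result is
\begin{equation}\label{eq:wsum}
 \sum_{k<N}w_k\le C\Big(1+\sum_{k\in\cS,\,k<N}w_k\Big)\le C\Big(1+\sum_{k\in\cS,\,k<N}\ell_k\Big).
\end{equation}
It remains to prove that $\Lambda_N\le C(1+\sum_{k<N}w_k)$.

Divide $\{0,\dots,N-1\}$ into blocks of consecutive indices by cutting between $j$ and $j+1$ whenever $j$ is successful and $j+1$ is not highly successful. Fix a block, let $j+1$ be its first index, and put $w_{-1}:=1$. Within the block, a successful iteration can only be followed by highly successful ones. The block therefore consists of a first part without highly successful iterations, in which all iterations except possibly the last are unsuccessful, and a second part with only highly successful iterations. The second part may be empty, and the first may be empty only if $j=-1$. The parameters $\mu_k$ form geometric progressions with ratios $\sigma_2$ and $\sigma_1$ on the two parts, respectively.

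Let $i$ belong to the first part, so that $j(i)=j$. By Lemma~\ref{lem:accept}, $\mu_i<Kb_i$. If $j\ge0$, then in addition $\mu_j<Ka_i$ or $\mu_j\mu_i<Km_i^2$, and in either case $\mu_i(\mu_j+a_j)\le2K^2m_i^2$. Hence
\begin{equation*}
 \mu_i\le2K^2m_i^2w_j,
\end{equation*}
which also holds for $j=-1$ because $b_i\le m_i^2$. For $k$ in the second part, we have $\mu_k\le\sigma_2\mu_i$, where $i$ is the last index of the first part, or $\mu_k\le\mu_0$ if that part is empty. As $\{m_k\}$ is nondecreasing, it follows with $K_1:=\max\{2\sigma_2K^2,\mu_0\}^{1/2}$ that
\begin{equation}\label{eq:block}
 \mu_k\le K_1^2m_k^2w_j\quad\text{for every $k$ in the block.}
\end{equation}
If $\mu_kw_j\le1$, then \eqref{eq:block} gives $\mu_k\le K_1m_k$, so that $1/m_k\le(K_1+1)w_k$. If $\mu_kw_j>1$, we use \eqref{eq:block} in the form $1/m_k\le K_1w_j(\mu_kw_j)^{-1/2}$. Summing the two geometric progressions, we see that all indices of the latter kind in the block contribute at most
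\begin{equation*}
 K_1w_j\Big(\frac1{1-\sigma_2^{-1/2}}+\frac1{1-\sigma_1^{1/2}}\Big)
\end{equation*}
to $\Lambda_N$. Different blocks have different indices $j$, so summation over the blocks completes the proof.
\end{proof}

We can now state the main result.

\begin{theorem}[Global convergence]\label{thm:main}
Let Assumption~\ref{asm} hold with $\sum_k(a_kb_k)^{-1/2}=\infty$. Then Algorithm~\ref{alg} does not stall. In particular, $\liminf_{k\to\infty}\|\bg_k\|=0$, and every accumulation point of $\{\bx_k\}$ is stationary. If $\nabla f$ is uniformly continuous on a set containing $\{\bx_k\}$, then $\bg_k\to0$.
\end{theorem}
\begin{proof}
In a stalled run, Lemma~\ref{lem:length} and \eqref{eq:stall} would make $\{\Lambda_N\}$ bounded. The other assertions follow from Lemma~\ref{lem:stall}.
\end{proof}

For constant $a_k$ and $b_k$, this contains both convergence theorems of \cite{KS}. The length estimate also has a quantitative consequence. Note that each iteration evaluates $f$ and $\nabla f$ at most once.

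\begin{theorem}[Complexity]\label{thm:complexity}
Let Assumption~\ref{asm} hold, and let $\nabla f$ be Lipschitz continuous with constant $L\ge1$. If $\|\bg_k\|\ge\varepsilon>0$ for all $k<N$, then
\begin{equation*}
 \sum_{k<N}\frac1{\sqrt{a_kb_k}}\le C\Big(1+\frac{f(\bx_0)-\inf f}{c_1p\,\varepsilon^2}\Big),
\end{equation*}
with $C$ from Lemma~\ref{lem:length}. Thus, if $a_k=O(k^\alpha)$ and $b_k=O(k^\beta)$ with $0\le\alpha\le\beta$, a point with $\|\bg_k\|<\varepsilon$ is found within $O(\varepsilon^{-4/(2-\alpha-\beta)})$ iterations if $\alpha+\beta<2$, and within $\exp(O(\varepsilon^{-2}))$ iterations if $\alpha+\beta=2$.
\end{theorem}
\begin{proof}
By \eqref{eq:descent}, each successful iteration $k<N$ decreases $f$ by at least $c_1p\varepsilon^2\ell_k$, so the inequality follows from Lemma~\ref{lem:length}. In the two special cases, $\Lambda_N$ is at least a positive multiple of $N^{1-(\alpha+\beta)/2}$ and of $\ln N$, respectively.
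\end{proof}

\section{Quasi-Newton Matrices}\label{sec:qn}

We turn to matrices which satisfy the secant equation, first in general and then for the classical update formulas.

\subsection{General Secant Updates}

\begin{corollary}[Quadratic growth]\label{cor:secant}
Suppose that $\bB_k+a\bI\succeq0$ for some $a\ge0$ and all $k$, and that $\bB_k\bs_{j(k)}=\by_{j(k)}$ whenever $j(k)\ge0$. If
\begin{equation*}
 \sum_{k=0}^\infty\frac1{\sqrt{1+\max_{i\le k}\|\bB_i\|}}=\infty,
\end{equation*}
for instance if $\|\bB_k\|=O(k^2\ln^2k)$, then the conclusions of Theorem~\ref{thm:main} hold.
\end{corollary}
\begin{proof}
A stalled run has a Lipschitz constant $L$, and then $\bv_{j(k)}^\T\bB_k\bv_{j(k)}\le L$. Assumption~\ref{asm} would hold with $\bP_k=\bB_k+a\bI$, $a_k=a+L$, and $b_k=a+L+\max_{i\le k}\|\bB_i\|$, contradicting Theorem~\ref{thm:main}. Now apply Lemma~\ref{lem:stall}.
\end{proof}

On nonconvex problems, positive definite methods have to skip some updates. The next result allows this. It also dispenses with the running maximum and takes into account the curvature $q_k$ along the new step, which is essential for DFP.

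\begin{theorem}[Semidefinite secant methods]\label{thm:secant}
Let $\bB_k\succeq0$ for all $k$, and let $\cU\subseteq\cS$ be such that $\bB_{k+1}\bs_k=\by_k$ for $k\in\cU$ and $\bB_{k+1}=\bB_k$ for $k\notin\cU$. If the run stalls, then $\cU$ is infinite and
\begin{equation}\label{eq:secantsum}
 \sum_{k\in\cU}\frac{1+\sqrt{q_k}}{1+\sqrt{\|\bB_k\|}}<\infty.
\end{equation}
\end{theorem}
\begin{proof}
If $\cU$ were finite, then $\{\bB_k\}$ would be bounded, contrary to Theorem~\ref{thm:main}. Let $L$ be a Lipschitz constant of the run. Since $\bB_k\succeq0$, every $\bd_k$ exists, and \eqref{eq:id} gives $0<r_k\le\tau_k\le\gamma_k\le1$.

We consider only indices $k>\min\cU$. Let $i=i(k)$ be the largest element of $\cU$ below $k$, and put $\eta_k:=\|\be_k-\be_i\|$. By \eqref{eq:stall}, $\eta_k\to0$ and $\sum_{k\in\cU}\eta_k<\infty$. Since $\bB_k\bs_i=\by_i$, we have $\bv_i^\T\bB_k\bv_i\le L$. The Cauchy--Schwarz inequality for $\bI+\bB_k/\mu_k$ therefore yields
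\begin{equation}\label{eq:angle}
 \gamma_i-\eta_k\le\be_k^\T\bv_i=\bu_k^\T\Big(\bI+\frac{\bB_k}{\mu_k}\Big)\bv_i
 \le\sqrt{r_k\gamma_k\Big(1+\frac L{\mu_k}\Big)}\le\tau_k+\frac L{\mu_k}.
\end{equation}
As $\gamma_i\ge\tau_i>p$, it follows that $p^2/4\le r_k(1+L/\mu_k)=(\mu_k+L)\ell_k$ for large $k$. In view of \eqref{eq:stall} and \eqref{eq:prev}, we conclude that
\begin{equation}\label{eq:musum}
 \sum_{k\in\cS}\frac1{\mu_k}<\infty\qquad\text{and}\qquad\mu_k\to\infty.
\end{equation}

Next, \eqref{eq:angle} implies
\begin{equation*}
 \gamma_k-\gamma_{i(k)}\ge(\gamma_k-\tau_k)-\Big(\eta_k+\frac L{\mu_k}\Big).
\end{equation*}
The first term on the right is nonnegative, the second is summable over $\cU$, and the left-hand side telescopes over $\cU$. Since $\gamma_k\le1$, we obtain $\sum_{k\in\cU}(\gamma_k-\tau_k)<\infty$ and $\gamma_k\to_{\cU}\bar\gamma$ for some $\bar\gamma\ge p$. Hence also $r_k=2\tau_k-\gamma_k\to_{\cU}\bar\gamma$. By \eqref{eq:id}, $\gamma_k-\tau_k=r_kq_k/(2\mu_k)$, and together with \eqref{eq:musum} this shows that
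\begin{equation}\label{eq:qsum}
 \sum_{k\in\cU}\frac{1+q_k}{\mu_k}<\infty.
\end{equation}

Suppose that $\bar\gamma>p$. Then \eqref{eq:angle} gives $\tau_k>p$ for \emph{all} large $k$. Since $\ell_k\le1/\mu_k\to0$ and $\gamma_k\ge\tau_k$, all late iterations are highly successful by \eqref{eq:lip}. This contradicts $\mu_k\to\infty$. Thus $\bar\gamma=p<1$, and for large $k\in\cU$,
\begin{equation*}
 \frac{1-p}2\le1-r_k\le\|\be_k-\bu_k\|=\frac{\|\bB_k\bu_k\|}{\mu_k}\le\frac{\sqrt{\|\bB_k\|\,q_k}}{\mu_k}.
\end{equation*}
The corresponding term in \eqref{eq:secantsum} is therefore at most $C(\sqrt{q_k}+q_k)/\mu_k$, and \eqref{eq:qsum} completes the proof.
\end{proof}

\subsection{The Broyden Class and Davidon--Fletcher--Powell (DFP)}

For a symmetric positive definite $\bB$ and vectors with $\by^\T\bs>0$, put $\bV:=\bI-\bs\by^\T/(\by^\T\bs)$ and
\begin{equation*}
 \bB^{\rm BFGS}:=\bB-\frac{\bB\bs\bs^\T\bB}{\bs^\T\bB\bs}+\frac{\by\by^\T}{\by^\T\bs},\qquad
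 \bB^{\rm DFP}:=\bV^\T\bB\bV+\frac{\by\by^\T}{\by^\T\bs}.
\end{equation*}
Both matrices are positive definite and map $\bs$ to $\by$, and $\bB^{\rm DFP}-\bB^{\rm BFGS}\succeq0$; see \cite[Ch.~6]{NW}. We use the cautious updating of Li and Fukushima \cite{LF} in the form adopted in \cite{KS}. Given $\varepsilon_0>0$ and a symmetric positive definite $\bB_0$, let
\begin{equation}\label{eq:broyden}
 \bB_{k+1}:=\begin{cases}
 (1-\phi_k)\bB_k^{\rm BFGS}+\phi_k\bB_k^{\rm DFP}&\text{if }k\in\cS\text{ and }\by_k^\T\bs_k\ge\varepsilon_0\|\bs_k\|^2,\\
 \bB_k&\text{otherwise.}
 \end{cases}
\end{equation}

The cautious test and a bound on $\|\by_k\|/\|\bs_k\|$ do not by themselves prevent exponential growth. For example, DFP with $\bs=(1,0)^\T$ and $\by=(1,2)^\T$ maps $\left(\begin{smallmatrix}\lambda&2\\2&1\end{smallmatrix}\right)$, $\lambda>4$, to $\left(\begin{smallmatrix}1&2\\2&4\lambda-3\end{smallmatrix}\right)$, and this can be repeated with the coordinates exchanged. However, rapid growth requires large values of $q_k$, which Theorem~\ref{thm:secant} excludes in a stalled run.

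\begin{theorem}[Convergence of the convex Broyden class]\label{thm:broyden}
Let $\{\bB_k\}$ be given by \eqref{eq:broyden} with arbitrary $\phi_k\in[0,1]$. Then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}
\begin{proof}
Suppose that the run stalls. Let $L$ be a Lipschitz constant of the run, and let $\cU$ be the set of iterations in which the first case of \eqref{eq:broyden} occurs. For $k\in\cU$,
\begin{equation*}
 \sqrt{\|\bB_{k+1}\|}\le\sqrt{\|\bB_k^{\rm DFP}\|}
 \le\|\bB_k^{1/2}\bV_k\|+\frac{\|\by_k\|}{\sqrt{\by_k^\T\bs_k}}
 \le\sqrt{\|\bB_k\|}+\frac L{\varepsilon_0}\sqrt{q_k}+\frac L{\sqrt{\varepsilon_0}}.
\end{equation*}
Consequently,
\begin{equation*}
 \frac{1+\sqrt{\|\bB_{k+1}\|}}{1+\sqrt{\|\bB_k\|}}\le1+C\,\frac{1+\sqrt{q_k}}{1+\sqrt{\|\bB_k\|}}.
\end{equation*}
By \eqref{eq:secantsum}, the product of the right-hand sides over $\cU$ is finite. Thus $\{\bB_k\}$ is bounded, which contradicts Theorem~\ref{thm:main}. Now apply Lemma~\ref{lem:stall}.
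\end{proof}

\section{Worst-Case Examples}\label{sec:sharp}

All examples in this section are two-dimensional. In the first two, we prescribe the successful iterations in advance and then construct matrices for which the algorithm follows this schedule.

Let nondecreasing sequences $1\le a_k\le b_k$ be given, and let $0<\eta\le\sqrt{\sigma_2}-1$. Put $M_0:=\mu_0$ and
\begin{equation}\label{eq:schedule}
 M_{k+1}:=\min\{(1+\eta)M_k,\ \mu_0m_{k+1}\},\qquad
 \mu_{k+1}:=\begin{cases}\sigma_1\mu_k&\text{if }\mu_k\ge M_k,\\\sigma_2\mu_k&\text{if }\mu_k<M_k.\end{cases}
\end{equation}
The iterations in $\cS^*:=\{k:\mu_k\ge M_k\}$ are to be highly successful, and all others unsuccessful. By induction,
\begin{equation}\label{eq:sched1}
 \mu_0\le M_k\le\mu_0m_k,\qquad M_k\le M_{k+1}\le(1+\eta)M_k,\qquad\frac{\sigma_1}{\sqrt{\sigma_2}}\le\frac{\mu_k}{M_k}\le\sigma_2.
\end{equation}
The quotient $\mu_k/M_k$ grows at least by the factor $\sqrt{\sigma_2}$ when $k\notin\cS^*$. Hence $\cS^*$ is infinite, and its consecutive elements differ by at most a number $R$ which depends only on $\sigma_1$ and $\sigma_2$. Summing $1/M_{k+1}\le1/((1+\eta)M_k)+1/(\mu_0m_{k+1})$ and using \eqref{eq:sched1}, we also obtain
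\begin{equation}\label{eq:sched2}
 \sum_{k<N}\frac1{\mu_k}\le C(1+\Lambda_N),
\end{equation}
where $C$ depends only on $\eta,\mu_0,\sigma_1,\sigma_2$.

\subsection{Sharpness of the General Theory}

\begin{theorem}[Sharpness I]\label{thm:sharp1}
Fix $\mu_0,p,c_1,c_2,\sigma_1,\sigma_2$. There is $C\ge1$ with the following property. For all nondecreasing sequences $1\le a_k\le b_k$ and every $\varepsilon\in(0,1]$, there exist a smooth convex $f:\R^2\to\R$ with $1$-Lipschitz gradient, a point $\bx_0$ with $f(\bx_0)-\inf f\le2$, and matrices $\bB_k\succeq0$ satisfying Assumption~\ref{asm} with the bounds $Ca_k$ and $Cb_k$, such that
\begin{equation*}
 \|\bg_N\|=\varepsilon\quad\text{whenever}\quad C(1+\Lambda_N)\le\varepsilon^{-2}.
\end{equation*}
In particular, if \eqref{eq:new} fails, then the run stalls for small $\varepsilon$.
\end{theorem}
\begin{proof}
Let $\Phi:\R\to[-1,\infty)$ be smooth with $0\le\Phi''\le1$ and $\Phi(t)=t$ for $t\ge0$. Put $\be:=(1,0)^\T$, $f(\bx):=\Phi(1-\varepsilon\be^\T\bx)$, and $\bx_0:=0$. On the half-plane $\varepsilon\be^\T\bx\le1$, the function is affine with gradient $-\varepsilon\be$. Use \eqref{eq:schedule} with $\eta=\sqrt{\sigma_2}-1$, and define
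\begin{equation*}
 t_k:=\frac{\min\{p,1-p\}}2\min\Big\{1,\frac{a_k}{\mu_k}\Big\},\qquad
 (r_k,\gamma_k):=\begin{cases}(p,\ p+t_k)&\text{if }k\in\cS^*,\\(p-t_k,\ p)&\text{otherwise,}\end{cases}
\end{equation*}
as well as
\begin{equation*}
 \bv_k:=\Big(\gamma_k,\sqrt{1-\gamma_k^2}\Big)^\T,\qquad\bz_k:=\be-r_k\bv_k,\qquad\bB_k:=\frac{\mu_k}{r_kt_k}\bz_k\bz_k^\T.
\end{equation*}
Then $\|\bz_k\|\le1$ and $\bz_k^\T\bv_k=t_k$, so that $(\bI+\bB_k/\mu_k)r_k\bv_k=\be$. As long as the run stays in the half-plane, these quantities therefore agree with those of Section~\ref{sec:method}. For $k\notin\cS^*$ we have $\tau_k<p$. For $k\in\cS^*$ we have $\tau_k>p$ and $\varrho_k=\gamma_k/\tau_k>1$. Since $\|\bd_k\|\le\varepsilon/\mu_k$, the run follows the schedule and stays in the half-plane up to $\bx_N$ whenever $\varepsilon^2\sum_{k<N}1/\mu_k\le1$. If there is a largest such $N$, we redefine $\bB_k:=0$ for $k\ge N$. The claim on $\bg_N$ now follows from \eqref{eq:sched2}.

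It remains to check Assumption~\ref{asm}, with $\bE_k=0$. Since $r_k\ge p/2$ and $\mu_k\le Cm_k$,
\begin{equation*}
 \|\bB_k\|\le C\mu_k/t_k\le C\max\{\mu_k,\mu_k^2/a_k\}\le Cb_k.
\end{equation*}
For $j=j(k)\ge0$, we have $\mu_k\le\sigma_2^R\mu_j$ and $a_j\le a_k$, hence $t_j\le\sigma_2^Rt_k$. As $\gamma_j,\gamma_k\le(1+p)/2$, this gives $|\bz_k^\T\bv_j|\le t_k+\|\bv_j-\bv_k\|\le Ct_k$. Thus $\bv_j^\T\bB_k\bv_j\le C\mu_kt_k\le Ca_k$.
\end{proof}

\subsection{Sharpness for Secant Methods}

For the remaining examples, let $f(\bx)=\frac12\|\bx\|^2$ on $\R^2$, so that $\by_k=\bs_k$. Put $\theta_*:=\arccos p$ and $\omega:=\sin^2\theta_*$. We say that an iteration \emph{has the data $(h,z,\xi)$} if
\begin{equation*}
 \mu=\frac1h,\qquad\bB=\bv\bv^\T+\lambda(\bI-\bv\bv^\T),\qquad\lambda=\frac{\tan^2\theta_*}{zh^2},\qquad\cos^2\theta=p^2(1+h\xi),
\end{equation*}
where $\bv$ is a unit vector and $\theta\in(0,\pi/2)$ is its angle with $\be$. Such a matrix satisfies the secant equation if $\bv$ is the direction of the last accepted step. Let $\theta_+$ be the angle between the trial step $\bd$ and $-\nabla f(\bx+\bd)$, and define $\xi_+$ by $\cos^2\theta_+=p^2(1+h\xi_+)$.

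\begin{lemma}[One planar step]\label{lem:planar}
As $h\downarrow0$, uniformly for $(z,\xi)$ in compact subsets of $(0,\infty)\times\R$, we have $\theta_+\to\theta_*$ and
\begin{equation*}
 \tau^2=p^2+p^2h\big(\xi+z-1+O(h)\big),\qquad\xi_+=\xi+2(z-\omega)+O(h),\qquad q=1+z+O(h).
\end{equation*}
The functions $\xi_+$ and $q$ of $(h,z,\xi)$ extend analytically across $h=0$. For small $h$, the iteration is highly successful if $\tau>p$, and $\|\bx+\bd\|\ge(1-h)\|\bx\|$.
\end{lemma}
\begin{proof}
Choose orthonormal coordinates with $\bv=(1,0)^\T$ and $\be=(\cos\theta,\sin\theta)^\T$. Then
\begin{equation*}
 \bu=\Big(\frac{\cos\theta}{1+h},\ \frac{hz\sin\theta}{hz+\tan^2\theta_*}\Big)^\T,\qquad\bx+\bd=-\|\bx\|(\be-h\bu).
\end{equation*}
Both $r$ and $\gamma$ equal $p+O(h)$, and $\be^\T\bu=p^2+p^2h(\xi-1+z)+O(h^2)$. The first expansion thus follows from \eqref{eq:id}. The polar angle of $\bu$ is $\delta=hz\cot\theta_*+O(h^2)$, and that of $\be-h\bu$ is $\theta+hp\sin\theta_*+O(h^2)$. Hence
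\begin{equation*}
 \theta_+=\theta+h(\omega-z)\cot\theta_*+O(h^2),
\end{equation*}
which gives the second expansion. The third follows from $q=\cos^2\delta+\lambda\sin^2\delta$. The angles $\delta$ and $\theta_+$ are analytic in $(h,z,\xi)$ near $h=0$, where they equal $0$ and $\theta_*$. So the singularities of $q$ and $\xi_+$ at $h=0$ are removable. Finally, $\ared-\pred=\frac12\bd^\T(\bB-\bI)\bd\ge0$ once $\lambda\ge1$, and $\|\bu\|\le1$.
\end{proof}

The next result shows that the square root in Corollary~\ref{cor:secant} cannot be improved.

\begin{theorem}[Sharpness II]\label{thm:sharp2}
Fix $p,c_1,c_2,\sigma_1,\sigma_2$, and let $b_k\ge1$ be nondecreasing with $\sum_kb_k^{-1/2}<\infty$. For $\bx_0\ne0$ and all sufficiently large $\mu_0$, there are symmetric positive definite matrices with $\|\bB_k\|\le Cb_k$, $\bB_{k+1}\bs_k=\by_k$ for $k\in\cS$, and $\bB_{k+1}=\bB_k$ for $k\notin\cS$, for which Algorithm~\ref{alg} stalls on $\frac12\|\bx\|^2$.
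\end{theorem}
\begin{proof}
Since $\sigma_2>1$, there are $\nu\in(0,1)$ and $\zeta\in(0,\omega)$ with
\begin{equation}\label{eq:nu}
 \nu+(\omega+\zeta)/\sigma_2^2<1<\nu+\omega-\zeta.
\end{equation}
Use \eqref{eq:schedule} with $a_k=1$ and with $\eta$ so small that $\sigma_2((1+\eta)^R-1)\le\zeta$. All pairs $(z,\xi)$ below lie in $[(\omega-\zeta)\sigma_2^{-2R},\omega+\zeta]\times[0,\sigma_2]$, and all values of $h$ are at most $\sqrt{\sigma_2}/(\sigma_1\mu_0)$. The $O(h)$ terms in Lemma~\ref{lem:planar} are therefore as small as we wish if $\mu_0$ is large.

Let $j<k<k'$ be consecutive elements of $\cS^*\cup\{-1\}$. Suppose that the run has followed the schedule through iteration $j$, and that $\bv:=\bv_j$ forms an acute angle $\theta$ with $\be_{j+1}$ such that
\begin{equation}\label{eq:ind}
 \cos^2\theta=p^2(1+\nu/M_k).
\end{equation}
For $j=-1$, we simply choose a unit vector $\bv$ with this property. In the iterations $j+1,\dots,k$ we use a single matrix $\bv\bv^\T+\lambda(\bI-\bv\bv^\T)$, which is determined as follows. Put $h:=1/\mu_k$ and $\xi:=\nu\mu_k/M_k\in[\nu,\sigma_2]$. By the choice of $\eta$, we have $|\nu\mu_k/M_{k'}-\xi|\le\zeta$. Lemma~\ref{lem:planar} and the intermediate value theorem yield $z\in[\omega-\zeta,\omega+\zeta]$ with $\xi_+(h,z,\xi)=\nu\mu_k/M_{k'}$. We take $\lambda:=\tan^2\theta_*/(zh^2)$.

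An iteration $i$ with $j<i<k$ then has data with $\xi_i=\nu\mu_i/M_k<\nu$ and $z_i=z\mu_i^2/\mu_k^2\le(\omega+\zeta)/\sigma_2^2$. By \eqref{eq:nu} and Lemma~\ref{lem:planar}, it is unsuccessful. Iteration $k$ has the data $(h,z,\xi)$ with $\xi+z\ge\nu+\omega-\zeta>1$, so it is highly successful. The choice of $z$ gives \eqref{eq:ind} with $k'$ in place of $k$, which completes the induction.

For $j<i\le k$, we have $\|\bB_i\|=\lambda\le C\mu_k^2\le C\mu_i^2\le Cb_i$. Finally, $\|\bx_{k+1}\|\ge(1-1/\mu_k)\|\bx_k\|$ for all $k$, and $\sum_k1/\mu_k<\infty$ by \eqref{eq:sched2}. Thus $\inf_k\|\bg_k\|>0$, and the run stalls by Lemma~\ref{lem:stall}.
\end{proof}

The size of $\mu_0$ is only a normalization, since the iterates do not change if $f$, $\mu_0$, and all $\bB_k$ are multiplied by the same positive number. Our last example shows that Theorem~\ref{thm:broyden} does not extend to any parameter beyond DFP.

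\begin{theorem}[Sharpness III]\label{thm:sharp3}
Fix $\phi>1$, $\varepsilon_0\in(0,1]$, and $p,c_1,c_2$. There are $\sigma_1,\sigma_2,\mu_0,\bx_0$, and a symmetric positive definite $\bB_0$ such that Algorithm~\ref{alg}, with the update \eqref{eq:broyden} and $\phi_k=\phi$ for all $k$, stalls on $\frac12\|\bx\|^2$.
\end{theorem}
\begin{proof}
For $1<\sigma<\sqrt\phi$, put
\begin{equation*}
 z_*:=\frac{\sigma^2-1}{\phi-\sigma^2},\qquad\xi_*:=\frac{2\sigma(\omega-z_*)}{\sigma-1}.
\end{equation*}
As $\sigma\downarrow1$, we have $z_*\to0$ and $\xi_*\to\infty$. We can thus fix first $\sigma$ and then $\sigma_2>\sigma$ such that
\begin{equation}\label{eq:cycle}
 \xi_*/\sigma_2+z_*/\sigma_2^2<1<\xi_*+z_*.
\end{equation}
Let $\sigma_1:=\sigma/\sigma_2$. We construct a run in which highly successful and unsuccessful iterations alternate.

Consider a highly successful iteration with data $(h,z,\xi)$. Since $\by=\bs$, the update is performed, and both $\bB^{\rm BFGS}$ and $\bB^{\rm DFP}$ have the eigenvector $\bs$ with eigenvalue $1$. Their other eigenvalues are $\det(\bB)/q=\lambda/q$ and $\operatorname{tr}(\bB)-q=1+\lambda-q$, respectively. The second eigenvalue $\lambda_+$ of the new matrix therefore satisfies
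\begin{equation*}
 \frac{\lambda_+}\lambda=\frac{1-\phi}q+\phi\Big(1+\frac{1-q}\lambda\Big)=\frac{1+\phi z}{1+z}+O(h).
\end{equation*}
Define
\begin{equation*}
 (h',z',\xi')=F(h,z,\xi):=\big(h/\sigma,\ \sigma^2z\lambda/\lambda_+,\ \sigma\xi_+\big).
\end{equation*}
The next iteration has the data $(\sigma_2h',z'/\sigma_2^2,\xi'/\sigma_2)$. If it is unsuccessful, the one after it has the data $(h',z',\xi')$. By \eqref{eq:cycle} and Lemma~\ref{lem:planar}, there is a neighborhood $W$ of $(0,z_*,\xi_*)$ such that every orbit of $F$ which stays in $W\cap\{h>0\}$ describes an alternating run.

By Lemma~\ref{lem:planar}, the map $F$ is analytic near $(0,z_*,\xi_*)$ and fixes this point. Its Jacobian there is lower triangular with diagonal entries
\begin{equation*}
 \frac1\sigma\in(0,1),\qquad1+\frac{z_*}{1+z_*}-\frac{\phi z_*}{1+\phi z_*}\in(0,1),\qquad\sigma>1.
\end{equation*}
So $F$ is a local diffeomorphism with a hyperbolic fixed point. The stable manifold theorem \cite[Ch.~5]{Shub} provides a $C^1$ surface through this point, tangent to the stable subspace, whose forward orbits stay in $W$. The stable subspace is complementary to the unstable eigenvector $(0,0,1)^\T$, so it projects onto the $(h,z)$-plane. Hence the surface contains points with $h>0$, and we take one of them as the data of iteration $0$. The values of $h$ at the successful iterations decrease geometrically, so Lemma~\ref{lem:planar} gives $\inf_k\|\bx_k\|>0$. The run stalls by Lemma~\ref{lem:stall}.
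\end{proof}

\section{Final Remarks}\label{sec:final}

For the method of Kanzow and Steck, the admissible growth of the Hessian approximations is governed by the geometric mean of the two bounds in Assumption~\ref{asm}. The proofs depend on the test in Step~2, which passes the quality of one accepted step on to the next. We make no corresponding claim for regularization or trust-region methods without this test, and our constants deteriorate as $p\downarrow0$.

Several questions remain open. Theorem~\ref{thm:broyden} gives no complexity bound for DFP. The matrices in Theorem~\ref{thm:sharp1} do not satisfy the secant equation, so for exact secant methods we have shown sharpness of the convergence criterion but not of the complexity exponent. It would also be useful to extend the analysis to inexact solutions of \eqref{eq:step} and to the nonmonotone variant tested in \cite{KS}.

\end{document}
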